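\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rk}[thm]{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\GG}{\mathbb G}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\Bb}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dd}{\mathcal D}
\newcommand{\Ff}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Kk}{\mathcal K}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Qq}{\mathcal Q}
\newcommand{\Rr}{\mathcal R}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\card}{card}

\begin{document}

\title[Bandwidth selection without a transition density]{Local bandwidth selection in bifurcating Markov chain models without a transition density}
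\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bitseki Penda and Roche proved a pointwise oracle inequality for the stationary density of a bifurcating Markov chain with bounded transition densities and uniform ergodicity rate $\rho<1/2$. We prove an oracle inequality for arbitrary, possibly singular, transitions and every $\rho<1$, and we show that no estimator can improve the order of its variance term. For $\rho<1/2$ the original inequality remains true, and it can be obtained with a penalty computed entirely from the data. For $\rho\geq1/2$ no estimator satisfies it uniformly. We determine the minimax and adaptive rates, logarithms included. They have two phase transitions, at $\rho=1/2$ and $\rho=1/\sqrt2$.
\end{abstract}

\maketitle

\textbf{Keywords}: Bandwidth selection; Bifurcating Markov chains; Median of means; Minimax lower bounds; Nonparametric kernel estimation.

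\textbf{Mathematics Subject Classification (2020)}: 62G07, 62C20, 62M05, 60J80.

\section{\textsc{Introduction}}

Bifurcating Markov chains (BMC) describe a trait transmitted along a binary genealogy. Guyon (2007) \cite{Guyon} established their basic limit theorems in his study of cellular aging, and Bitseki Penda, Djellout and Guillin (2014) \cite{BDG} added deviation inequalities of Hoeffding type. These results are governed by the stationary distribution $\nu$ of a lineage chosen at random.

Kernel estimators of $\nu$ appear in Doumic \emph{et al.} \cite{DHKR} and in Bitseki Penda and Olivier \cite{BO}. Bitseki Penda, Hoffmann and Olivier \cite{BHO} built an adaptive wavelet estimator. The closest work to ours is that of Bitseki Penda and Roche (2017) \cite{BR}, who select the bandwidth at a point $x$ by the method of Goldenshluger and Lepski \cite{GL}. For $N$ observed individuals, their Theorem 7 bounds the quadratic risk by
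\begin{equation}\label{eq:BR}
C_1\min_{h\in\Hh_n}\Big\{\Bb_h(x)+\frac{\log N}{N|h|}\Big\}+\frac{C_2}{N},
\end{equation}
where $\Bb_h(x)$ is a squared bias and $|h|$ is the volume of the bandwidth. Both \cite{BHO} and \cite{BR} rest on two hypotheses: the random lineage is uniformly ergodic with rate $\rho<1/2$, and the transition has a bounded density. In \cite{BR}, the bound on this density enters the penalty and the Bernstein inequality. Bitseki Penda and Delmas (2023) \cite{BD} later went beyond the threshold $1/2$, with a central limit theorem for deterministic bandwidths, again for chains with a transition density. That hypothesis excludes, for instance, every model in which a daughter inherits the exact trait of her mother with positive probability.

We remove both hypotheses. We only assume that $\nu$ has a bounded density and that the random lineage is uniformly ergodic with some rate $\rho<1$. Our main result, Theorem~\ref{thm:oracle}, is an oracle inequality with numerical constants, whose variance term is optimal by Theorem~\ref{thm:lower}. Write $\rho=2^{-\alpha}$. For a $\beta$-H\"older density on $\RR^d$, the minimax quadratic risk turns out to be of order
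$$
N^{-\frac{2\beta}{2\beta+d}}\quad\big(\rho<\tfrac12\big),\qquad
N^{-\frac{2\beta}{2\beta+d/\alpha}}\quad\big(\tfrac12<\rho<\tfrac1{\sqrt2}\big),\qquad
N^{-\frac{2\alpha\beta}{\beta+d}}\quad\big(\rho>\tfrac1{\sqrt2}\big),
$$
with logarithmic corrections at the two critical values. In every case, adaptation to $\beta$ costs exactly the replacement of $N$ by $N/\log N$. The value $1/\sqrt2$ is the familiar threshold of Kesten and Stigum \cite{KS}; see \cite{BD2} for BMC. The value $1/2$ is the exact limit of validity of \eqref{eq:BR} under ergodicity alone. Below it, the estimator of \cite{BR} satisfies \eqref{eq:BR} with no transition density, and so does an estimator with no constant to calibrate. At and above it, no estimator does so uniformly.

Our estimator applies the rule of \cite{GL} to medians of kernel estimators computed on disjoint subtrees. The median-of-means principle goes back to Nemirovsky and Yudin \cite{NY}. It has been used for estimator selection in \cite{LO}, and for kernel estimation with independent or mixing data in \cite{HLMV,LT}. The lower bounds follow the two-point scheme of Lepski \cite{Lepski} and Brown and Low \cite{BL}. The main work is to construct the two hypotheses. We use a hidden renewal process on the tree, in which a family reveals a common random mark long after its founder was born. We then turn this hidden model into a genuine BMC by labelling a very fine partition at random, a device in the spirit of \cite{RB}.

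Section~\ref{sec:def} recalls the model, Section~\ref{sec:est} states the results and Section~\ref{sec:ex} gives examples. All proofs are in Section~\ref{sec:proofs}.

\section{Definitions}\label{sec:def}

Let $\GG_m=\{0,1\}^m$ be the $m$-th generation, with $\GG_0=\{\emptyset\}$. Put $\TT_n=\bigcup_{m\leq n}\GG_m$ and $\TT=\bigcup_m\GG_m$. The daughters of $u$ are $u0$ and $u1$, and $wu$ denotes concatenation.

\subsection{Bifurcating Markov chain \cite{Guyon}}
Let $\mu$ be a probability on $\RR^d$ and $\Pp$ a Markov kernel from $\RR^d$ to $\RR^d\times\RR^d$. For a process $(X_u,u\in\TT)$, set $\Ff_m=\sigma(X_u,u\in\TT_m)$. The process is a BMC with initial distribution $\mu$ and transition $\Pp$ if $X_\emptyset\sim\mu$ and if, given $\Ff_m$, the pairs $(X_{u0},X_{u1})$, $u\in\GG_m$, are independent with laws $\Pp(X_u,\cdot)$. We write $\PP_y$ and $\EE_y$ when $\mu=\delta_y$. The definition implies the \emph{branching property}: given $\Ff_\ell$, the processes $(X_{wu},u\in\TT)$, $w\in\GG_\ell$, are independent with laws $\PP_{X_w}$.

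\subsection{Tagged-branch chain}
Let $\Qq$ be the average of the two marginals of $\Pp$. It is the transition of the trait along a uniformly chosen lineage, so that
$$
\EE_y\sum_{u\in\GG_m}f(X_u)=2^m\Qq^mf(y).
$$
We use the same letter for a density and for the measure it defines, and we write $\nu(f)=\int f\,d\nu$.

\section{Estimation of the stationary distribution $\nu$}\label{sec:est}

\subsection{Definition of the estimator}
We observe $(X_u,u\in\TT_n)$ with $n\geq1$, and we put $N=|\TT_n|=2^{n+1}-1$. A point $x\in\RR^d$ is fixed; no constant below depends on it. Two assumptions are in force throughout.

\begin{assumption}[Kernel]
The function $K:\RR^d\to\RR$ is bounded and integrable, and $\int K=1$.
\end{assumption}

\begin{assumption}[Uniform geometric ergodicity]\label{hyp:erg}
There are $M\geq2$, $\rho\in(0,1)$, $R>0$ and a probability density $\nu\leq R$ such that, for all bounded measurable $g$,
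$$
|\Qq^kg(y)-\nu(g)|\leq M\rho^k\|g\|_\infty,\qquad y\in\RR^d,\ k\geq0 .
$$
\end{assumption}

This implies $\nu\Qq=\nu$. We denote by $\Cc=\Cc(M,\rho,R)$ the class of BMC satisfying Assumption~\ref{hyp:erg}. The initial distribution and the dependence between sisters are arbitrary. We set
$$
\alpha=\log_2(1/\rho),\qquad \Gamma=\max\{M\|K\|_1\|K\|_\infty,\ 2R\|K\|_1^2\}.
$$

For $h\in(0,1]^d$, let $|h|=h_1\cdots h_d$ and $K_h(y)=K(y/h)/|h|$, the division being coordinatewise. For $2\leq\ell\leq n$, we split the last generation into $J=2^\ell$ groups according to the ancestor in generation $\ell$, and define
\begin{equation}\label{eq:blocks}
Y_w(f)=2^{-(n-\ell)}\sum_{u\in\GG_{n-\ell}}f(X_{wu}),\qquad w\in\GG_\ell .
\end{equation}
Let $Y_{(1)}(f)\leq\dots\leq Y_{(J)}(f)$ be these numbers in increasing order, and let $\med_\ell(f)=Y_{(J/2)}(f)$. Our estimators have the form $\med_\ell(K_h(x-\cdot))$.

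\subsection{Bias-variance decomposition}
For an integer $m\geq0$ and $0<v\leq1$, define
\begin{equation}\label{eq:Psi}
\Psi(m,v)=\frac1{2^mv^2}\sum_{k=0}^m(2\rho)^k\min\{\rho^k,\ v\vee\rho^m\}.
\end{equation}
Call $f$ \emph{$v$-localized} if $M\|f\|_\infty\leq\Gamma/v$ and $2\nu(|f|)\leq\Gamma$. By Young's inequality, $K_h(x-\cdot)$ and $K_h*K_{h'}(x-\cdot)$ are $|h|$-localized for all $h,h'$.

\begin{prop}\label{prop:var}
If $f$ is $v$-localized, then for all $y\in\RR^d$ and $m\geq0$,
$$
\EE_y\Big[\Big(2^{-m}\sum_{u\in\GG_m}f(X_u)-\nu(f)\Big)^2\Big]\leq4\Gamma^2\Psi(m,v).
$$
In particular, the quadratic risk of $2^{-n}\sum_{u\in\GG_n}K_h(x-X_u)$ is at most
$$2(K_h*\nu(x)-\nu(x))^2+8\Gamma^2\Psi(n,|h|).$$
\end{prop}

Let $t=2^m$ and $\rho^m\leq v\leq1$. Splitting the sum \eqref{eq:Psi} where $\rho^k$ crosses $v$ gives, up to constants depending on $\rho$,
\begin{equation}\label{eq:orders}
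\Psi(m,v)\asymp
\begin{cases}
1/(tv)&\text{if }\rho<1/2,\\
\log(e/v)/(tv)&\text{if }\rho=1/2,\\
1/(tv^{1/\alpha})&\text{if }1/2<\rho<1/\sqrt2,\\
\log(etv^2)/(tv^2)&\text{if }\rho=1/\sqrt2,\\
1/(t^{2\alpha}v^2)&\text{if }\rho>1/\sqrt2 .
\end{cases}
\end{equation}

\subsection{Selection rule}
Let $\Hh_n\subset(0,1]^d$ be finite. The bias term is
$$
\Bb_h(x)=(K_h*\nu(x)-\nu(x))^2\vee\max_{h'\in\Hh_n}\big(K_{h'}*\nu(x)-K_h*K_{h'}*\nu(x)\big)^2 .
$$
Only the second quantity is displayed in \cite[Theorem 7]{BR}, but the first also arises in its proof, through the risk at a fixed bandwidth. We always read \eqref{eq:BR} with the present definition. Note that $\Bb_h(x)\leq\|K\|_1^2\|K_h*\nu-\nu\|_\infty^2$.

Given estimators $T_h$ of $K_h*\nu(x)$, estimators $T_{h,h'}=T_{h',h}$ of $K_h*K_{h'}*\nu(x)$ and thresholds $\lambda_h\geq0$, we use the Goldenshluger--Lepski rule
\begin{equation}\label{eq:rule}
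\widehat h\in\arg\min_{h\in\Hh_n}\{A(h)+2\lambda_h\},\qquad
A(h)=\max_{h'\in\Hh_n}\big(|T_{h'}-T_{h,h'}|-2\lambda_{h'}\big)_+ .
\end{equation}
Let $r(h)=\card\{h'\in\Hh_n:|h'|\geq|h|\}$, and let $\ell(h)$ be the smallest integer such that
$$
2^{\ell(h)}\geq8+\log_2\big(r(h)^3/|h|^2\big).
$$
We put $V(h)=4\Gamma^2\,\Psi(n-\ell(h),|h|)$ and choose
\begin{gather*}
T_h=\med_{\ell(h)}(K_h(x-\cdot)),\qquad
T_{h,h'}=\med_{\ell(h)\vee\ell(h')}(K_h*K_{h'}(x-\cdot)),\\
\lambda_h=4\sqrt{V(h)}.
\end{gather*}
The final estimator is $\widetilde\nu(x)=T_{\widehat h}$.

\begin{thm}\label{thm:oracle}
Let $\rho\in(0,1)$, and suppose that $\ell(h)\leq n$ for all $h\in\Hh_n$. For every chain in $\Cc(M,\rho,R)$,
$$
\EE\big[(\widetilde\nu(x)-\nu(x))^2\big]^{1/2}\leq\min_{h\in\Hh_n}\Big\{3\sqrt{\Bb_h(x)}+33\sqrt{V(h)}\Big\}.
$$
\end{thm}

\begin{rk}\label{rk:dyadic}
Consider the dyadic collection
$$\Dd_n=\{h\in\{1,2^{-1},2^{-2},\dots\}^d:|h|\geq2^{-n}\}.$$
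There $r(h)\leq(1+\log_2(1/|h|))^d$, so $2^{\ell(h)}\asymp\log(e/|h|)$ and the theorem applies for large $n$. The order of $V(h)$ is read from \eqref{eq:orders} with $t\asymp N/\log(e/|h|)$. For $\rho<1/2$ and $|h|\geq\log N/N$, we recover \eqref{eq:BR} with $\log(e/|h|)$ in place of $\log N$.
\end{rk}

When $\rho<1/2$, medians are not needed, and the estimator of \cite{BR} itself works without a transition density. Put $\widehat\nu_h(x)=N^{-1}\sum_{u\in\TT_n}K_h(x-X_u)$ and $V^\circ(h)=\log N/(N|h|)$. Let $h^\circ$ minimize $A^\circ(h)+bV^\circ(h)$ over $\Hh_n$, where
$$
A^\circ(h)=\max_{h'\in\Hh_n}\big((\widehat\nu_{h'}(x)-K_h*\widehat\nu_{h'}(x))^2-aV^\circ(h')\big)_+ .
$$

\begin{prop}\label{prop:BR}
Let $\rho<1/2$, $\card\Hh_n\leq N^q$ and $\min_{\Hh_n}|h|\geq\log N/N$. There is $a_0=a_0(M,\rho,R,K,q)$ such that, for $b\geq a\geq a_0$, the quadratic risk of $\widehat\nu_{h^\circ}(x)$ is bounded by \eqref{eq:BR} for every chain in $\Cc$. The constants depend only on $M,\rho,R,K,q,b$.
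\end{prop}

\subsection{Optimality and rates of convergence}
In the lower bounds, an estimator is any measurable function of $(X_u,u\in\TT_n)$. It may depend on $M$, $\rho$ and $R$.

\begin{thm}\label{thm:lower}
Suppose that $K$ has compact support, and let $C_0>0$. There are $c,\tau\in(0,1]$, depending only on $C_0,K,\rho,R$, with the following property. Let $T$ be an estimator and $U:\Hh_n\to[0,\infty)$ a function such that
$$
\EE[(T-\nu(x))^2]\leq\min_{h\in\Hh_n}\{C_0\Bb_h(x)+U(h)\}
$$
for every chain in $\Cc$ with $\nu\in C^\infty$. Then, for all $h\in\Hh_n\cap(0,\tau]^d$ and all integers $0\leq\ell\leq n$,
\begin{equation}\label{eq:lower}
U(h)+2\exp(2^\ell)\min_{\Hh_n}U\geq c\min\{1,\Psi(n-\ell,|h|)\}.
\end{equation}
This has the following consequences for large $n$.
\begin{enumerate}
\item[(a)] If $\Hh_n=\Dd_n$ and $U\leq C'V$, then $U(h)\geq c'V(h)$ for every $h\in\Dd_n\cap(0,\tau']^d$ with $V(h)\leq1$. The constants $c',\tau'>0$ do not depend on $n$.
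\item[(b)] If $\rho\geq1/2$ and $\Hh_n=\{h\in\Dd_n:|h|\geq\log N/N\}$, no estimator has its risk bounded by \eqref{eq:BR} on all of $\Cc$ with constants independent of $n$ and of the chain.
\end{enumerate}
\end{thm}

For $\beta\in(0,\infty)^d$, let $p_j$ be the largest integer strictly less than $\beta_j$. Let $\Sigma(\beta,L)$ be the set of densities $f$ such that, for each $j$, the derivative $\partial_j^{p_j}f$ exists and is $(\beta_j-p_j)$-H\"older in the $j$-th variable with constant $L$. We fix $L>0$ and write $\Cc_\beta$ for the set of chains in $\Cc$ with $\nu\in\Sigma(\beta,L)$. Put $s=(\sum_j1/\beta_j)^{-1}$ and
$$
\varphi_s(t)=
\begin{cases}
t^{-2s/(2s+1)}&\text{if }\rho<1/2,\\
(t/\log t)^{-2s/(2s+1)}&\text{if }\rho=1/2,\\
t^{-2s/(2s+1/\alpha)}&\text{if }1/2<\rho<1/\sqrt2,\\
(t/\log t)^{-s/(s+1)}&\text{if }\rho=1/\sqrt2,\\
t^{-2\alpha s/(s+1)}&\text{if }\rho>1/\sqrt2 .
\end{cases}
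$$

\begin{thm}\label{thm:rates}
The following statements hold for large $n$, with constants independent of $n$.
\begin{enumerate}
\item[(a)] $\inf_T\sup_{\Cc_\beta}\EE[(T-\nu(x))^2]\asymp\varphi_s(N)$.
\item[(b)] Let $\Hh_n=\Dd_n$ and $K=\kappa^{\otimes d}$, where $\kappa$ is bounded and compactly supported, $\int\kappa=1$, and $\int z^i\kappa(z)dz=0$ for all integers $1\leq i<\max_j\beta_j$. Then
$$\sup_{\Cc_\beta}\EE[(\widetilde\nu(x)-\nu(x))^2]\leq C\varphi_s(N/\log N).$$
\item[(c)] If a sequence of estimators has maximal risk $O(N^{-\gamma}\varphi_s(N))$ on some class $\Cc_{\beta'}$, with $\gamma>0$, then its maximal risk on $\Cc_\beta$ is at least $c\,\varphi_s(N/\log N)$.
\end{enumerate}
\end{thm}

The exponent of $\varphi_s$ is strictly monotone in $s$, so (c) shows that (b) is the optimal adaptive rate. At $\rho=1/2$ this rate is $(\log^2N/N)^{2s/(2s+1)}$.

\begin{rk}
The lower bounds are uniform statements, and the least favourable chains depend on $n$. In Theorems~\ref{thm:lower} and~\ref{thm:rates} these chains are stationary and have conditionally independent sisters. Each even has a bounded transition density, but the bound is not uniform in $n$. We make no claim of optimality on classes where this bound is fixed.
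\end{rk}

\subsection{Estimation of the variance term}
The thresholds of Theorem~\ref{thm:oracle} involve $M$, $\rho$ and $R$. In \cite{BR}, the corresponding constant is calibrated by a heuristic algorithm. For $\rho<1/2$, it can provably be replaced by an interquartile range. The use of order statistics of subsample estimators as confidence limits goes back to Hartigan \cite{Hartigan}; see also \cite{KBW}.

Let $J=2^\ell$ be the smallest power of two with $J\geq32\log(N^3(\card\Hh_n)^2)$, and put
\begin{equation}\label{eq:Kh}
\Kk_h=\{K_h(x-\cdot)\}\cup\{K_h*K_{h'}(x-\cdot):h'\in\Hh_n,\ |h'|\geq|h|\}.
\end{equation}
Apply \eqref{eq:rule} with $T_h=\med_\ell(K_h(x-\cdot))$, $T_{h,h'}=\med_\ell(K_h*K_{h'}(x-\cdot))$ and
$$
\lambda_h=2\sqrt{\frac{J}{2^n|h|}}+\max_{f\in\Kk_h}\big\{Y_{(3J/4+1)}(f)-Y_{(J/4)}(f)\big\}.
$$
The resulting estimator $\check\nu(x)=T_{\widehat h}$ depends only on the data, $K$ and $\Hh_n$.

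\begin{thm}\label{thm:free}
Let $\rho<1/2$, $\card\Hh_n\leq N^q$, $\min_{\Hh_n}|h|\geq(\log N)^2/N$ and $\ell\leq n$. For every chain in $\Cc$, the quadratic risk of $\check\nu(x)$ is bounded by \eqref{eq:BR}, with constants depending only on $M,\rho,R,K,q$.
\end{thm}

Above $1/2$, the dependence of the procedure on $\rho$ cannot be removed: an estimator that is optimal for slow chains loses a power of $N$ on independent data. The argument adapts one of Liu and Gao \cite{LG} for contaminated samples.

\begin{prop}\label{prop:noadapt}
Let $\rho>1/2$, $\beta'\in(0,\infty)^d$ and $s'=(\sum_j1/\beta'_j)^{-1}$. There are $\beta$ and $\gamma>0$ such that, for large $n$, every estimator has either maximal risk at least $N^\gamma\varphi_{s'}(N)$ on $\Cc_{\beta'}$, or risk at least $N^{\gamma-2s/(2s+1)}$ for some i.i.d.\ sample whose density lies in $\Sigma(\beta,L)$ and is bounded by $R$.
\end{prop}

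\section{Examples}\label{sec:ex}

\subsection{Inheritance with mutation}
Let $\nu$ be a bounded density. Suppose that a daughter keeps the trait of her mother with probability $\rho$, and otherwise draws a new one from $\nu$. Then $\Qq^k(y,\cdot)=\rho^k\delta_y+(1-\rho^k)\nu$, so Assumption~\ref{hyp:erg} holds with $M=2$. No $\sigma$-finite measure dominates all the $\Qq(y,\cdot)$, so \cite{BHO,BR} do not apply for any $\rho>0$. Assumption~\ref{hyp:erg} still holds if exact copying is replaced by any kernel that preserves $\nu$.

\subsection{Mother-daughter pairs}
Let $X$ belong to $\Cc(M,\rho,R)$, and suppose that $\Qq$ has a bounded density. Write $u^-$ for the mother of $u$, and give $X_{\emptyset^-}$ an arbitrary value. Then $(X_{u^-},X_u)$ is a BMC on $\RR^{2d}$. It satisfies Assumption~\ref{hyp:erg} with constant $M/\rho$ and stationary density $\nu(y)\Qq(y,z)$. Our upper bounds apply to it, although its transition is always singular.

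\section{Proofs}\label{sec:proofs}

We will use the following consequence of $(a+b)^2\leq2a^2+2b^2$. If $g$ is bounded and $u\in\GG_j$, then $\Delta_ug=g(X_{u0})+g(X_{u1})-2\Qq g(X_u)$ satisfies
\begin{equation}\label{eq:incr}
\EE[\Delta_ug\mid\Ff_j]=0,\qquad \EE[(\Delta_ug)^2\mid\Ff_j]\leq4\Qq(g^2)(X_u).
\end{equation}
Given $\Ff_j$, these variables are independent.

We also need three properties of $\Psi$. First, $v\mapsto v^2\Psi(m,v)$ is nondecreasing. Next, for $0\leq m\leq n$,
\begin{equation}\label{eq:Psiprop}
\Psi(m,v)\leq\frac2\rho\,\Psi(m+1,v),\qquad
\frac{\Psi(n,1)}{2v}\leq\Psi(m,v)\leq\frac{2^{n-m}}{v^2}\,\Psi(n,1).
\end{equation}
The upper bounds follow term by term from \eqref{eq:Psi}. For the lower bound, $\min\{\rho^k,v\}\geq v\rho^k$ gives $\Psi(m,v)\geq\Psi(m,1)/v$. Moreover $\Psi(m,1)=\sum_{j=0}^m2^{-j}\rho^{2(m-j)}\geq2^{-m}$, whence $\Psi(n,1)\leq\Psi(m,1)+2^{-m}\leq2\Psi(m,1)$.

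\subsection{The oracle inequality}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $g_k=\Qq^kf-\nu(f)$ for $0\leq k\leq m$. Assumption~\ref{hyp:erg}, applied to $f$ and to $|f|$, gives
$$
\|g_k\|_\infty\leq\frac{\Gamma\rho^k}v,\qquad
\Qq^{m-k}|g_k|\leq\Qq^m|f|+\nu(|f|)\leq\Gamma+\frac{\Gamma\rho^m}v .
$$
Hence
$$
\Qq^{m-k}(g_k^2)\leq\|g_k\|_\infty\min\{\|g_k\|_\infty,\Qq^{m-k}|g_k|\}\leq\frac{2\Gamma^2}{v^2}\rho^k\min\{\rho^k,v\vee\rho^m\}.
$$
The sequence $S_j=2^{-j}\sum_{u\in\GG_j}g_{m-j}(X_u)$, $0\leq j\leq m$, is a martingale. It starts from $g_m(y)$, and $S_j-S_{j-1}=2^{-j}\sum_{u\in\GG_{j-1}}\Delta_ug_{m-j}$. By \eqref{eq:incr},
$$
\EE_y[S_m^2]\leq g_m(y)^2+\sum_{j=1}^m2^{1-j}\Qq^j(g_{m-j}^2)(y)\leq2\sum_{k=0}^m2^{k-m}\Qq^{m-k}(g_k^2)(y).
$$
The right-hand side is at most $4\Gamma^2\Psi(m,v)$.
\end{proof}

\begin{lem}\label{lem:median}
Let $f$ be $v$-localized, $2\leq\ell\leq n$, $J=2^\ell$ and $\sigma^2=4\Gamma^2\Psi(n-\ell,v)$. Then
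$$
\EE\big[(|\med_\ell(f)-\nu(f)|-4\sigma)_+^2\big]\leq32\,\sigma^2\,2^{-J}/J .
$$
\end{lem}

\begin{proof}
By the branching property and Proposition~\ref{prop:var}, the events $\{|Y_w(f)-\nu(f)|>z\sigma\}$, $w\in\GG_\ell$, are independent given $\Ff_\ell$, with conditional probabilities at most $z^{-2}$. If $|\med_\ell(f)-\nu(f)|>z\sigma$, at least $J/2$ of them occur. This has probability at most $\binom J{J/2}z^{-J}\leq(2/z)^J$. The expectation is therefore at most
$$
\sigma^2\int_4^\infty2(z-4)(2/z)^Jdz=\frac{32\,\sigma^22^{-J}}{(J-1)(J-2)},
$$
and $(J-1)(J-2)\geq J$ because $J\geq4$.
\end{proof}

The next lemma is the deterministic argument of \cite{GL}.

\begin{lem}\label{lem:GL}
Suppose that $\zeta\geq0$ and that, for all $h,h'\in\Hh_n$,
$$
|T_h-K_h*\nu(x)|\leq\lambda_h+\zeta,\qquad|T_{h,h'}-K_h*K_{h'}*\nu(x)|\leq\lambda_h+\lambda_{h'}+\zeta .
$$
Then the rule \eqref{eq:rule} satisfies $|T_{\widehat h}-\nu(x)|\leq3\sqrt{\Bb_h(x)}+7\lambda_h+5\zeta$ for all $h\in\Hh_n$.
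\end{lem}

\begin{proof}
The triangle inequality gives $A(h)\leq\sqrt{\Bb_h(x)}+\lambda_h+2\zeta$. By the symmetry of $T_{h,h'}$ and the definition of $\widehat h$,
$$
|T_{\widehat h}-T_h|\leq|T_{\widehat h}-T_{h,\widehat h}|+|T_h-T_{\widehat h,h}|\leq A(h)+2\lambda_{\widehat h}+A(\widehat h)+2\lambda_h\leq2A(h)+4\lambda_h .
$$
It remains to add $|T_h-\nu(x)|\leq\sqrt{\Bb_h(x)}+\lambda_h+\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
With $\Kk_h$ as in \eqref{eq:Kh}, put
$$
\zeta=\max_{h\in\Hh_n}\max_{f\in\Kk_h}\big(|\med_{\ell(h)}(f)-\nu(f)|-\lambda_h\big)_+ .
$$
If $|h'|\geq|h|$, then $\ell(h)\vee\ell(h')=\ell(h)$. So the hypotheses of Lemma~\ref{lem:GL} hold.

Let $V_0=4\Gamma^2\Psi(n,1)$ and $J_h=2^{\ell(h)}$. By \eqref{eq:Psiprop},
\begin{equation}\label{eq:V0}
\frac{V_0}{2|h|}\leq V(h)\leq\frac{J_hV_0}{|h|^2}.
\end{equation}
We have $\card\Kk_h\leq2r(h)$ and $2^{-J_h}\leq2^{-8}|h|^2r(h)^{-3}$. Also, the $i$-th bandwidth in decreasing order of volume has $r(h)\geq i$. Lemma~\ref{lem:median} therefore gives
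$$
\EE[\zeta^2]\leq\sum_{h\in\Hh_n}64\,r(h)\frac{V(h)2^{-J_h}}{J_h}\leq\frac{V_0}4\sum_{h\in\Hh_n}\frac1{r(h)^2}\leq\frac{V_0}2\leq\min_{\Hh_n}V .
$$
Take $L^2$ norms in Lemma~\ref{lem:GL}, and note that $7\cdot4+5=33$.
\end{proof}

\subsection{The case $\rho<1/2$}
We need a Bernstein inequality that involves no transition density. We use the martingale decomposition of \cite{BDG,BHO,BR}. Its conditional variances are no longer uniformly small. However, their sum is a smaller functional of the same kind, so the argument can be iterated.

\begin{lem}\label{lem:bernstein}
Let $\rho<1/2$ and $D=M/(1-\sqrt{2\rho})$. Let $f_0,\dots,f_m$ satisfy $\|f_j\|_\infty\leq\delta\leq1/(32D^2)$, and put
$$
S=\sum_{j=0}^m\sum_{u\in\GG_j}\big(f_j(X_u)-\nu(f_j)\big),\qquad W=\sum_{j=0}^m2^j\nu(|f_j|).
$$
For every initial distribution, $\log\EE[e^S]\leq1+16D^2\delta W$.
\end{lem}

\begin{proof}
Let $\bar f_j=f_j-\nu(f_j)$ and $H_j=\sum_{k=0}^{m-j}2^k\Qq^k\bar f_{j+k}$, with $H_{m+1}=0$. Then $\|H_j\|_\infty\leq M\delta/(1-2\rho)\leq D\delta$. Since $\bar f_j=H_j-2\Qq H_{j+1}$,
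$$
S=H_0(X_\emptyset)+\Xi,\qquad \Xi=\sum_{j=0}^{m-1}\sum_{u\in\GG_j}\Delta_uH_{j+1}.
$$
Put $f'_j=16\,\Qq(H_{j+1}^2)\geq0$, and let $S'$ and $W'$ be associated with $f'_0,\dots,f'_m$. Thus $S'+W'=\sum_j\sum_{u\in\GG_j}f'_j(X_u)$.

We have $|2\Delta_uH_{j+1}|\leq8D\delta\leq1$, and $e^z\leq1+z+z^2$ for $|z|\leq1$. By \eqref{eq:incr}, $\EE[\exp(2\Delta_uH_{j+1})\mid\Ff_j]\leq\exp f'_j(X_u)$ for $u\in\GG_j$. Conditioning on successive generations yields $\EE[e^{2\Xi-S'-W'}]\leq1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:iterate}
\log\EE[e^S]\leq D\delta+\tfrac12W'+\tfrac12\log\EE[e^{S'}].
\end{equation}

Next, $\nu((\Qq^k\bar f_j)^2)\leq\|\Qq^k\bar f_j\|_\infty\,\nu(|\bar f_j|)\leq2M\delta\rho^k\nu(|f_j|)$. Therefore
$$
\big(2^j\nu(H_j^2)\big)^{1/2}\leq\sqrt{2M\delta}\sum_{k=0}^{m-j}(2\rho)^{k/2}\big(2^{j+k}\nu(|f_{j+k}|)\big)^{1/2}.
$$
Young's inequality for sequences gives
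$$
W'=8\sum_{j=1}^m2^j\nu(H_j^2)\leq16D^2\delta W\leq W .
$$
Also $\|f'_j\|_\infty\leq16D^2\delta^2\leq\delta$. We may thus apply \eqref{eq:iterate} to $(f'_j)$ with the same $\delta$, and so on. All the sums obtained are bounded by $2\delta|\TT_m|$, so after $i$ steps
$$
\log\EE[e^S]\leq2(D\delta+8D^2\delta W)+2^{1-i}\delta|\TT_m| .
$$
Let $i\to\infty$.
\end{proof}

Let $f$ be $v$-localized, let $\mathbb A$ be $\GG_m$ or $\TT_m$, and set
$$
Z=\sqrt{v/|\mathbb A|}\sum_{u\in\mathbb A}(f(X_u)-\nu(f)),\qquad c_*=32D^2\Gamma .
$$
Apply the lemma to $S=tZ/c_*$. We can take $\delta=|t|(v|\mathbb A|)^{-1/2}/(32D^2)$, and $W\leq|t|(v|\mathbb A|)^{1/2}/(32D^2)$. Hence
\begin{equation}\label{eq:mgf}
\EE[e^{tZ/c_*}]\leq e^{1+t^2}\qquad\text{whenever }t^2\leq v|\mathbb A| .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:BR}]
Let $\xi$ be one of the variables $\widehat\nu_{h'}(x)-K_{h'}*\nu(x)$ and $K_h*\widehat\nu_{h'}(x)-K_h*K_{h'}*\nu(x)$. Inequality \eqref{eq:mgf} with $v=|h'|$ and $t=\pm\sqrt{\log N}$ gives $\PP(\xi^2>z^2V^\circ(h'))\leq2eN^{1-z/c_*}$. Let $\zeta$ be the maximum of $(\xi^2-aV^\circ(h')/6)_+$ over these at most $2N^{2q}$ variables. Take $a_0=6c_*^2(2q+3)^2$. Since $V^\circ\leq1$,
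$$
\EE[\zeta]\leq2N^{2q}\int_{c_*(2q+3)}^\infty4ez\,N^{1-z/c_*}dz\leq C/N .
$$
We conclude as in \cite{BR}. Since $K_h*\widehat\nu_{h^\circ}=K_{h^\circ}*\widehat\nu_h$ and $a\leq b$,
\begin{align*}
(\widehat\nu_{h^\circ}(x)-\nu(x))^2&\leq3\big(A^\circ(h)+bV^\circ(h^\circ)+A^\circ(h^\circ)+bV^\circ(h)\big)+3(\widehat\nu_h(x)-\nu(x))^2\\
&\leq6\big(A^\circ(h)+bV^\circ(h)\big)+3(\widehat\nu_h(x)-\nu(x))^2 .
\end{align*}
Finally, $A^\circ(h)\leq3\Bb_h(x)+6\zeta$ and $(\widehat\nu_h(x)-\nu(x))^2\leq2\Bb_h(x)+aV^\circ(h)/3+2\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Take $\mathbb A=\GG_m$ in the definition of $Z$. We claim that there are $t_0$ and $z_0$, depending only on $M,\rho,\Gamma$, such that for $2^mv\geq t_0$ and all $y$,
\begin{equation}\label{eq:quart}
\PP_y(Z\leq2)\geq\tfrac38,\qquad\PP_y(Z\geq-2)\geq\tfrac38,\qquad\PP_y(|Z|>z_0)\leq\tfrac18 .
\end{equation}
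By \eqref{eq:mgf} with $t=\pm1$, we have $\EE_y|Z|^3\leq C$ as soon as $2^mv\geq1$. This proves the third inequality.

For the first, fix an integer $i$ and take $t_0=4^i(1\vee\Gamma^2)$. Then $m\geq i$ and $2^{m-i}v\geq1$. Write $Z=2^{-i/2}\sum_{w\in\GG_i}Z_w$, where $Z_w$ is the analogue of $Z$ at depth $m-i$ in the subtree rooted at $w$. Since $\rho<1/2$,
$$
|\EE_y[Z\mid\Ff_i]|\leq\sqrt{2^mv}\;\Gamma\rho^{m-i}/v\leq\Gamma2^i(2^mv)^{-1/2}\leq1 .
$$
Given $\Ff_i$, the variable $Z'=Z-\EE_y[Z\mid\Ff_i]$ is a sum of independent centred terms whose third absolute moments add up to at most $8C2^{-i/2}$. If its conditional variance is at most $1/2$, Chebyshev's inequality gives $\PP_y(Z'\leq1\mid\Ff_i)\geq1/2$. Otherwise, the Berry--Esseen theorem gives $\PP_y(Z'\leq0\mid\Ff_i)\geq1/2-C'2^{-i/2}$, with $C'$ independent of $i$. Choosing $i$ large proves the first inequality. The second follows on replacing $f$ by $-f$.

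Now let $m=n-\ell$ and $\eta_h=(2^m|h|)^{-1/2}$. Since $J\asymp\log N$, we have $2^m|h|\geq c\log N\geq t_0$ for all $h\in\Hh_n$ once $n\geq n_0$. For smaller $n$ the theorem follows from the deterministic bound
\begin{equation}\label{eq:crude}
|\check\nu(x)-\nu(x)|\leq N\|K\|_\infty+R .
\end{equation}
Let $n\geq n_0$ and $f\in\Kk_h$. We use \eqref{eq:quart} and Hoeffding's inequality conditionally on $\Ff_\ell$. With probability at least $1-3e^{-J/32}$, more than $J/4$ of the $Y_w(f)$ are at most $\nu(f)+2\eta_h$, more than $J/4$ are at least $\nu(f)-2\eta_h$, and fewer than $J/4$ are farther than $z_0\eta_h$ from $\nu(f)$. The interval $[Y_{(J/4)}(f),Y_{(3J/4+1)}(f)]$, which contains $\med_\ell(f)$, then has length at most $2z_0\eta_h$, and its distance to $\nu(f)$ is at most $2\eta_h$.

There are at most $2(\card\Hh_n)^2$ pairs $(h,f)$. Outside an event of probability $6N^{-3}$, Lemma~\ref{lem:GL} therefore applies with $\zeta=0$, and $\lambda_h\leq(2+2z_0)\eta_h$ for all $h$. We have $\eta_h^2\leq C\log N/(N|h|)$. By \eqref{eq:crude}, the exceptional event contributes $O(1/N)$ to the risk.
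\end{proof}

\subsection{Lower bounds}
Let $E$ be a finite set, $\pi_0$ a probability on $E$, and $\Pi$ a stochastic matrix on $E$ with a positive invariant probability $\pi$. Let $p_e$, $e\in E$, be probability densities on $\RR^d$. These data define a \emph{hidden model}. The state $\xi_\emptyset$ has law $\pi_0$, and the two daughters of $u$ draw their states independently from $\Pi(\xi_u,\cdot)$. Given $\xi$, the observations $X_u^*$ are independent with densities $p_{\xi_u}$. The process $X^*$ is not a BMC in general, but it is a limit of mixtures of BMC.

\begin{lem}\label{lem:embed}
Suppose that $\|\Pi^kg-\pi(g)\|_\infty\leq2\rho^k\|g\|_\infty$ for all $g$ and $k$, and that $\nu=\sum_e\pi(e)p_e\leq R$. For every measurable $G\geq0$,
$$
\EE[G(X^*_u,u\in\TT_n)]\leq\sup\EE[G(X_u,u\in\TT_n)],
$$
where the supremum is over the chains in $\Cc(2,\rho,R)$ with stationary density $\nu$. If $\pi_0=\pi$, it may be restricted to chains started from $\nu$.
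\end{lem}

\begin{proof}
Partition $\RR^d$ into dyadic cubes $B$ of side $2^{-i}$. For each cube with $\nu(B)>0$, choose a measurable map $F_B:B\to[0,1]$ that sends $\nu(\cdot\mid B)$ to the uniform law; the distribution function of the first coordinate provides one. Split $[0,1)$ into intervals $I_{B,e}$, $e\in E$, of lengths $\pi(e)p_e(B)/\nu(B)$.

Let $\theta=(\theta_B)$ be independent uniform variables on $[0,1)$. Give $y\in B$ the label $\iota(y)=e$ if $F_B(y)+\theta_B$ belongs to $I_{B,e}$ modulo $1$. Points of $\nu$-null cubes receive a fixed label. Let $O_e=\{\iota=e\}$. For every $\theta$, we have $\nu(O_e\cap B)=\pi(e)p_e(B)$, hence $\nu(O_e)=\pi(e)$. Define
$$
\mu^\theta=\sum_e\pi_0(e)\,\nu(\cdot\mid O_e),\qquad
\Qq_\theta(y,\cdot)=\sum_e\Pi(\iota(y),e)\,\nu(\cdot\mid O_e),
$$
and $\Pp_\theta(y,\cdot)=\Qq_\theta(y,\cdot)^{\otimes2}$. If $\tilde g(e)=\nu(g\mid O_e)$, then $\pi(\tilde g)=\nu(g)$ and $\Qq_\theta^kg(y)=\Pi^k\tilde g(\iota(y))$ for $k\geq1$. So this BMC belongs to $\Cc(2,\rho,R)$ and has stationary density $\nu$. If $\pi_0=\pi$, then $\mu^\theta=\nu$.

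We now average its law over $\theta$. Given $\theta$, the labels $\xi_u=\iota(X_u)$ have the law of the hidden states. Given $\theta$ and $\xi$, the cubes $B_u$ containing the $X_u$ are independent, and $B_u=B$ with probability $p_{\xi_u}(B)$. Thus $(\xi,(B_u))$ is independent of $\theta$. Given $\theta$, $\xi$ and $(B_u)$, the $X_u$ are independent with laws $\nu(\cdot\mid O_{\xi_u}\cap B_u)$. The law $\nu(\cdot\mid O_e\cap B)$ depends on $\theta$ only through $\theta_B$. Its average is $\nu(\cdot\mid B)$, because each point of $B$ has label $e$ with probability $|I_{B,e}|$. Consequently, given $\xi$ and pairwise distinct cubes $(B_u,u\in\TT_n)$, the sample has law $\bigotimes_u\nu(\cdot\mid B_u)$.

The averaged law is therefore within total variation distance $N^2\max_{e,B}p_e(B)$ of the hidden model with densities $p_e^{(i)}=\sum_Bp_e(B)\nu(\cdot\mid B)$. As $i\to\infty$, $\max_{e,B}p_e(B)\to0$ by absolute continuity. Also $p_e^{(i)}\to p_e$ in $L^1$, by the martingale convergence theorem applied to $p_e/\nu$ under $\nu$. So the averaged law tends to that of $X^*$ in total variation. This proves the lemma for bounded $G$, and monotone convergence gives the general case.
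\end{proof}

Fix a $C^\infty$ density $\phi$ supported in $[-1,1]^d$, with $0\leq\phi\leq1$ and $\phi=1$ on $[-1/4,1/4]^d$. Let $\Lambda\geq4$ be such that $c_0=\Lambda^{-d}\leq(1\wedge R)/2$. For $h\in(0,1]^d$ and $\varepsilon\in\RR$, put
$$
f_0(y)=c_0\,\phi\Big(\frac{y-x}\Lambda\Big),\qquad\phi_h(y)=\frac1{|h|}\phi\Big(\frac{y-x}h\Big),\qquad f_{h,\varepsilon}=f_0+\varepsilon|h|(\phi_h-f_0).
$$
Then $c_0|h|\phi_h\leq f_0$, so $f_{h,\varepsilon}$ is a density for $-c_0\leq\varepsilon\leq1/|h|$. It is bounded by $R$ if $|\varepsilon|\leq c_0$. Moreover
\begin{equation}\label{eq:sep}
|f_{h,\varepsilon}(x)-f_0(x)|\geq|\varepsilon|/2 .
\end{equation}
Let $\Rr(T,f)$ be the supremum of $\EE[(T-f(x))^2]$ over the chains in $\Cc(2,\rho,R)$ with stationary density $f$. The following lemma is the key step.

\begin{lem}\label{lem:two}
There is $c_2=c_2(\rho,c_0)\in(0,c_0^2]$ with the following property. If $0\leq\ell\leq n$, $h\in(0,1]^d$, $\varepsilon>0$ and $\varepsilon^2\leq c_2\min\{1,\Psi(n-\ell,|h|)\}$, then every estimator $T$ satisfies
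$$
\Rr(T,f_{h,\varepsilon})+2\exp(2^\ell)\,\Rr(T,f_0)\geq\varepsilon^2/32 .
$$
\end{lem}

\begin{proof}
Put $m=n-\ell$ and $v=|h|$. Let $k_0\geq1$ be the smallest integer with $\rho^{k_0}\leq c_0(1-\rho)v$. Then $\rho^{k_0}\geq c_1v$, where $c_1=c_0\rho(1-\rho)$. Let $k_1=k_0\vee m$ and $I=\{k_0,\dots,k_1\}$.

\emph{Step 1: two hidden models.} Let $\delta=(\delta_k)_{k\in I}\in[0,1/4]^I$. A hidden state consists of an age in $\{0,\dots,k_1+1\}$ and a mark $\omega\in\{0,1\}^I$. With probability $\rho$, a daughter keeps the mark of her mother and has the age of her mother plus one, capped at $k_1+1$. Otherwise she is \emph{renewed}: her age is $0$, and she draws a new mark with independent coordinates $\omega_k\sim\mathrm{Bernoulli}(1/2+\delta_k)$.

Under the invariant law, the mark has this same distribution and is independent of the age. The age equals $k\leq k_1$ with probability $a_k=(1-\rho)\rho^k$, and equals $k_1+1$ with probability $\rho^{k_1+1}$. We start from this law. Coupling two lineages at their first renewal gives the ergodicity condition of Lemma~\ref{lem:embed}.

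Let $\bar a=\sum_{k\in I}a_k$, so that $\bar a\leq\rho^{k_0}\leq c_0a_0v$. In state $(k,\omega)$, the observation has density
$$
p_{k,\omega}=
\begin{cases}
f_0-\dfrac{\bar a}{2a_0}(\phi_h-f_0)&\text{if }k=0,\\
\phi_h&\text{if }k\in I\text{ and }\omega_k=1,\\
f_0&\text{otherwise}.
\end{cases}
$$
The first function is nonnegative because $c_0v\phi_h\leq f_0$. These densities do not depend on $\delta$, and their stationary mixture is
$$
f_0+\Big(\sum_{k\in I}a_k\delta_k\Big)(\phi_h-f_0).
$$
Let $P_\delta$ be the law of $(X^*_u,u\in\TT_n)$. We will compare $P_0$ with some $P_\delta$ for which $\sum a_k\delta_k=\varepsilon v$.

\emph{Step 2: the information in the sample.} Delete the edge above each renewed individual, and call the remaining components families. Each family has a single mark. Let $Z_k$ be the number of families having a member of age $k$ in $\TT_n$.

The law of the renewals and of the age of the root does not depend on $\delta$. Given these variables, the observations depend on the marks only through $Z_k$ independent $\mathrm{Bernoulli}(1/2+\delta_k)$ variables for each $k\in I$. The Kullback--Leibler divergence of $\mathrm{Bernoulli}(1/2+\delta_k)$ from $\mathrm{Bernoulli}(1/2)$ is at most $4\delta_k^2$. The chain rule and the data processing inequality give
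$$
\mathrm{KL}(P_\delta\|P_0)\leq4\sum_{k\in I}\delta_k^2\,\EE[Z_k].
$$
Let $q_k$ be the probability that a given individual has a line of $k$ successive descendants none of whom is renewed. A family founded in generation $j\geq1$ can contribute to $Z_k$ only if $j\leq n-k$, and it then does so with probability $q_k$. The family of the root contributes at most $1$. With $w_k=2^{m-k}q_k$, we get $\EE[Z_k]\leq1+2^{n-k+1}q_k\leq2^{\ell+1}(1+w_k)$. Hence
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_\delta\|P_0)\leq2^{\ell+3}\sum_{k\in I}(1+w_k)\delta_k^2 .
\end{equation}
We have $q_0=1$ and $q_{k+1}=2\rho q_k(1-\rho q_k/2)$, so $1/q_{k+1}\geq1/(2\rho q_k)+1/4$. By induction we obtain the classical survival estimate
\begin{equation}\label{eq:survival}
\frac1{q_k}\geq\frac14\sum_{j=0}^k(2\rho)^{-j}.
\end{equation}

\emph{Step 3: choice of $\delta$.} Let $\Theta=\sum_{k\in I}a_k^2/(1+w_k)$ and $b_k=2^{-m}\rho^k\sum_{i=0}^k(2\rho)^i$. Note that $b_k\geq2^{k-m}\rho^{2k}$. By \eqref{eq:survival}, $\rho^{2k}/w_k\geq b_k/4$, and so
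$$
\Theta\geq\frac{(1-\rho)^2}8\sum_{k\in I}\min\{\rho^{2k},b_k\}.
$$
If $b_{k_0}\geq\rho^{2k_0}$, the last sum is at least $c_1^2v^2$. Otherwise $k_0<m$, hence $\rho^m\leq v$, and the sum is at least
$$
b_{k_0}+\sum_{k=k_0+1}^m2^{k-m}\rho^{2k}\geq2^{-m}\Big(c_1v\sum_{i=0}^{k_0}(2\rho)^i+\sum_{k=k_0+1}^m(2\rho)^k\rho^k\Big)\geq c_1v^2\Psi(m,v).
$$
Set $c_2=(1-\rho)^2c_1^2/128$. In both cases, $\Theta\geq16c_2v^2\min\{1,\Psi(m,v)\}\geq16\varepsilon^2v^2$. Now choose $\delta_k=\varepsilon va_k/((1+w_k)\Theta)$. Then
$$
\sum_{k\in I}a_k\delta_k=\varepsilon v,\qquad\sum_{k\in I}(1+w_k)\delta_k^2=\frac{\varepsilon^2v^2}\Theta\leq\frac1{16}.
$$
In particular $\delta_k\leq1/4$, the stationary mixture is $f_{h,\varepsilon}$, and \eqref{eq:KL} gives $\mathrm{KL}(P_\delta\|P_0)\leq2^{\ell-1}$.

\emph{Step 4: testing.} Let $\Omega=\{|T-f_{h,\varepsilon}(x)|<\varepsilon/4\}$. If $P_\delta(\Omega)<1/2$, the risk under $P_\delta$ is at least $\varepsilon^2/32$. Otherwise, the inequality
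$$\mathrm{KL}(P_\delta\|P_0)\geq P_\delta(\Omega)\log(1/P_0(\Omega))-\log2$$
gives $P_0(\Omega)\geq\frac14\exp(-2^\ell)$. By \eqref{eq:sep}, $|T-f_0(x)|\geq\varepsilon/4$ on $\Omega$. So the risk under $P_0$ is at least $\varepsilon^2\exp(-2^\ell)/64$. Lemma~\ref{lem:embed} transfers both bounds to $\Rr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Lambda$ so large that $K$ is supported in $[-\Lambda/8,\Lambda/8]^d$. Since $f_0$ is constant on $x+[-\Lambda/4,\Lambda/4]^d$, all the bias terms of $f_0$ vanish. Thus $\Rr(T,f_0)\leq\min U$.

Let $h\in\Hh_n\cap(0,\tau]^d$, $\bar h=h/\tau$ and $\varepsilon^2=c_2\min\{1,\Psi(n-\ell,|\bar h|)\}$. The function $\psi=\phi((\cdot-x)/\bar h)$ satisfies $\|K_h*\psi-\psi\|_\infty\leq C\tau$, because $\phi$ is Lipschitz. Since $f_{\bar h,\varepsilon}-\varepsilon\psi$ is a multiple of $f_0$, the density $f_{\bar h,\varepsilon}$ has $\Bb_h(x)\leq C_K\tau^2\varepsilon^2$, with $C_K$ depending only on $K$ and $\phi$. Choose $\tau\leq1$ with $C_0C_K\tau^2\leq1/64$. Lemma~\ref{lem:two} gives
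$$U(h)+2\exp(2^\ell)\min U\geq\varepsilon^2/64 .$$
As $v^2\Psi(m,v)$ is nondecreasing in $v$, we have $\Psi(n-\ell,|\bar h|)\geq\tau^{2d}\Psi(n-\ell,|h|)$. This proves \eqref{eq:lower}.

(a) By \eqref{eq:V0}, $\min U\leq C'V(1,\dots,1)\leq8C'V_0\leq16C'|h|V(h)$. For small $|h|$, let $\ell$ be the largest integer with $2^\ell\leq\frac12\log(1/|h|)$. By Remark~\ref{rk:dyadic}, $\ell(h)-\ell$ is nonnegative and bounded in terms of $d$. By \eqref{eq:Psiprop} and $V(h)\leq1$, the right-hand side of \eqref{eq:lower} is at least $c''V(h)$. Hence $U(h)\geq(c''-32C'|h|^{1/2})V(h)$, which proves (a).

(b) The classes $\Cc$ increase with $\rho$, so it is enough to treat $\rho=1/2$. The bound \eqref{eq:BR} would allow $U(h)=C\log N/(N|h|)$. Take a dyadic $h$ with equal coordinates and $|h|\asymp N^{-1/2}$, and take $\frac18\log N<2^\ell\leq\frac14\log N$. The left-hand side of \eqref{eq:lower} is $O(N^{-1/2}\log N)$. By \eqref{eq:orders}, the right-hand side is of order $N^{-1/2}\log^2N$. This is a contradiction for large $n$.
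\end{proof}

For the last two proofs, put $h(v)=(v^{s/\beta_1},\dots,v^{s/\beta_d})$, so that $|h(v)|=v$. We take $\Lambda$ so large that $f_0\in\Sigma(\beta,L/3)$ and, when $\beta'$ is given, $f_0\in\Sigma(\beta',L)$. In each direction, the H\"older constant of $\phi((\cdot-x)/h(v))$ is at most $Cv^{-s}$. Hence there is $c_3\in(0,c_0]$ such that
\begin{equation}\label{eq:holder}
f_{h(v),\varepsilon}\in\Sigma(\beta,L)\qquad\text{for }0<v\leq1\text{ and }|\varepsilon|\leq c_3v^s .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Let $v_t=\varphi_s(t)^{1/(2s)}$. In each of the five cases, $\log(1/v_t)\asymp\log t$, and $v_t$ exceeds both $t^{-\alpha}$ and $t^{-1}$ by a positive power of $t$. Substitution in \eqref{eq:orders} then shows that, for large $t$,
\begin{equation}\label{eq:balance}
\Psi(m,v)\asymp v_t^{2s}=\varphi_s(t)\qquad\text{whenever }2^m\asymp t\text{ and }v\asymp v_t .
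\end{equation}

Let $K$ be as in (b). Taylor's formula, applied to one coordinate at a time, gives $\|K_h*\nu-\nu\|_\infty\leq C\sum_jh_j^{\beta_j}$ for $\nu\in\Sigma(\beta,L)$. Round each coordinate of $h(v_t)$ down to a power of two. The resulting bandwidth $h$ has $|h|\asymp v_t$ and $\Bb_h(x)\leq C\varphi_s(t)$. With $t=N$, Proposition~\ref{prop:var} and \eqref{eq:balance} give the upper bound in (a). With $t=N/\log N$, we have $h\in\Dd_n$ and $2^{n-\ell(h)}\asymp t$, so Theorem~\ref{thm:oracle} gives (b).

For the lower bounds, we apply Lemma~\ref{lem:two} with $t\asymp2^{n-\ell}$, $h=h(v_t)$ and $\varepsilon=cv_t^s$. For $c$ small, this is allowed by \eqref{eq:balance}, and $f_{h,\varepsilon}\in\Sigma(\beta,L)$ by \eqref{eq:holder}. The choice $\ell=0$, $t=N$ completes the proof of (a). For (c), take $t=N/\log N$ and $\frac\gamma4\log N<2^\ell\leq\frac\gamma2\log N$. Since $f_0\in\Sigma(\beta',L)$,
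$$
\exp(2^\ell)\,\Rr(T,f_0)=O(N^{-\gamma/2}\varphi_s(N))=o(\varepsilon^2).
$$
Hence $\Rr(T,f_{h,\varepsilon})\geq\varepsilon^2/64$ for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noadapt}]
Let $\beta$ be arbitrary for now. Put $p=\rho^{n+1}$, $v=p^{1/(s+1)}$, $h=h(v)$ and $\varepsilon=c_3v^s$, so that $\varepsilon v\leq p$. Let $g=f_{h,-\varepsilon}$. This density belongs to $\Sigma(\beta,L)$ and is bounded by $R$.

Consider the hidden model of ages from the proof of Lemma~\ref{lem:two}, without marks, capped at $n+1$ and started at age $0$. Let the ages $0,\dots,n$ have observation density $g$. Let the age $n+1$, whose stationary probability is $p$, have observation density $f_{h,\varepsilon(1-p)/p}$; this is a density because $\varepsilon v\leq p$. The stationary mixture is $f_0$. But no individual of $\TT_n$ has age $n+1$, so the sample is i.i.d.\ with density $g$.

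Write $\EE_g$ for the expectation under this i.i.d.\ law. Lemma~\ref{lem:embed} gives $\Rr(T,f_0)\geq\EE_g[(T-f_0(x))^2]$. By \eqref{eq:sep},
$$
\Rr(T,f_0)+\EE_g[(T-g(x))^2]\geq\varepsilon^2/8\geq cN^{-2\alpha s/(s+1)}.
$$
Since $\alpha<1$, we can choose $s$ so small that the right-hand side exceeds both $N^{-2s/(2s+1)}$ and $\varphi_{s'}(N)$ by a positive power of $N$.
\end{proof}

\end{document}
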